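\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}

\renewcommand{\P}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator*{\Exp}{\mathbf{E}}

\begin{document}

\title{A counting proof of the value of unlabeled data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof of the separation, due to Golovnev, P\'al and
Sz\"or\'enyi, between learning \emph{with} and \emph{without} knowledge of the
unlabeled distribution. They exhibited $n$ distributions over $\{0,1\}^n$ under
which projections can be learned from $O(1)$ labeled examples in the first
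setting, but require $\Omega(\log n)$ in the second.

Our proof consists of two observations. A single classifier is accurate on only
a constant number of the $n$ hard instances, and a labeled example is at most a
constant factor more likely under any of them than under pure noise. We use no
posterior probabilities, no concentration inequality and no variance
computation. For the same distributions and sample sizes, the lower bound on the
probability of failure improves from $1/16$ to $15/16$.
\end{abstract}

\section{Introduction}
\label{section:introduction}

\citet{Hanneke-2016} determined how many labeled examples are needed, in the
worst case, to learn a concept class under an unknown distribution. For constant
accuracy and confidence, the number is proportional to the Vapnik-Chervonenkis
dimension. \citet{Benedek-Itai-1991} studied algorithms that are \emph{told} the
distribution of the unlabeled data. Their bound is proportional to the logarithm
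of the size of a cover of the class under that distribution, which can be far
smaller. An algorithm that knows the distribution models a semi-supervised
learner with an unlimited supply of unlabeled data. The gap between the two
settings therefore measures what such data are worth.

\citet{Golovnev-Pal-Szorenyi-2019} proved that for the class of projections over
$\{0,1\}^n$ the gap is a factor of $\Omega(\log n)$. In the $i$-th of their $n$
hard instances, the coordinates are independent, coordinate $i$ is unbiased and
serves as the label, and every other coordinate equals $1$ with probability
$\epsilon$. Their main theorem (Theorem~7 in the arXiv version) says the
following. If $\epsilon \in (0,\frac14)$ and $n \ge 600/\epsilon^3$, then every
algorithm that is not told the distribution and gets at most
$\frac{\ln n}{3\ln(1/\epsilon)}$ labeled examples has, on some instance, error
above $\frac1{16}$ with probability above $\frac1{16}$.

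The difficulty is that the algorithm may be \emph{improper}: it can combine many
projections instead of choosing one. The original proof deals with this by
analyzing the Bayes-optimal prediction. It computes the posterior probability of
the label of a test point in terms of two random counts, controls each count with
the Hoeffding bound, and converts the resulting expected error into a probability
of failure. This takes several pages.

In this paper, we replace that analysis by two observations.
\begin{enumerate}
\item A fixed classifier, proper or not, has error at most $\frac18$ on fewer
than $1/\epsilon$ of the instances. This statement involves neither an algorithm
nor a sample, and it follows by counting mistakes.
\item Under any instance, a sample of size $m$ is at most $(1/\epsilon)^m$ times
as likely as it is under one fixed noise distribution.
\end{enumerate}
Multiplying the two bounds shows that the $n$ success probabilities of any
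algorithm sum to less than $(1/\epsilon)^{m+1}$, and the theorem follows. In fact,
more follows. For fixed $\epsilon$, the success probability tends to zero for
sample sizes up to $(1-o(1))\frac{\ln n}{\ln(1/\epsilon)}$, and one instance is
hard for all these sample sizes at once.

Section~\ref{section:related-work} discusses earlier work and the origin of the
ideas we use. Section~\ref{section:preliminaries} fixes the notation.
Section~\ref{section:projections} proves both sides of the separation, without
relying on any cited result. Section~\ref{section:conclusions} ends with an open
problem.

\section{Related work}
\label{section:related-work}

\citet{Dudley-Kulkarni-Richardson-Zeitouni-1994} showed that a class can have
uniformly small covers under a family of distributions and still not be learnable
over the family. \citet{Ben-David-Lu-Pal-2008} proposed to measure the usefulness
of unlabeled data by comparing algorithms that do and do not know the
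distribution. \citet{Darnstadt-Simon-Szorenyi-2013} bounded the gap from above in
terms of the Vapnik-Chervonenkis dimension, and showed that for projections it is
unbounded as $n$ grows.

The rate $\Omega(\log n)$ and the distributions used here are from
\citet{Golovnev-Pal-Szorenyi-2019}, and theirs is the only earlier proof of the
theorem that we know of. They also showed, by a separate short argument, that the
class of all functions has no gap. We do not revisit that result. Later,
\citet{Hopkins-Kane-Lovett-Mahajan-2025} used related product distributions to
separate learning from several notions of density estimation.
\citet{Dughmi-Pour-2026a, Dughmi-Pour-2026b} studied a relaxed comparison, in
which the guarantee of the algorithm that knows the distribution must be
certifiable from unlabeled data.

The scheme of our proof is well known: one runs the algorithm on data that do not
depend on the instance, and asks for how many instances its output can be good.
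The lower bound of \citet{Benedek-Itai-1991}, which pays a factor $2^m$ for
guessing the labels, has this form. So do packing arguments in differential
privacy \citep{Hardt-Talwar-2010, Beimel-Nissim-Stemmer-2013} and generalized
Fano inequalities \citep{Chen-Guntuboyina-Zhang-2016, Chen-et-al-2024}. Our first
observation is a form of the familiar fact that a Boolean function cannot be
strongly correlated with many independent coordinates, which is usually derived
from Parseval's identity; see \citet{ODonnell-2014}. What we contribute is the
reduction of the separation theorem to this fact, together with a direct counting
proof of the form that is needed.

\section{Preliminaries}
\label{section:preliminaries}

We use the model of \citet{Golovnev-Pal-Szorenyi-2019}. Let $\X$ be a finite
domain. A \emph{classifier} is a function $h:\X \to \{0,1\}$, and a \emph{concept
class} is a set of classifiers. For a distribution $P$ over $\X$, we write $P(x)$
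for the mass of a point $x$ and $P(U)$ for the mass of a set $U$. The
\emph{error} of $h$ with respect to a target $c$ is
$$
d_P(c,h) = \sum_{x \,:\, h(x) \neq c(x)} P(x) \; .
$$

A \emph{distribution-independent algorithm} $A$ assigns a classifier $A(T)$ to
every finite sequence $T$ of \emph{labeled examples} $(x,y) \in \X \times
\{0,1\}$. The classifier need not lie in the concept class. A
\emph{distribution-dependent algorithm} receives $P$ as an additional input.
Suppose that $T$ consists of $m$ independent examples $(X,c(X))$ with $X \sim P$.
The algorithm \emph{$\alpha$-learns} $c$ under $P$ from $m$ examples if the event
$d_P(c,A(T)) \le \alpha$ occurs. We write $m(A,C,P,\alpha,\delta)$ for the least
$m$ at which this event has probability at least $1-\delta$ for every target $c$
in the class $C$.

We need one numerical inequality,
\begin{equation}
\label{equation:one-quarter}
(1-\epsilon)^{1/\epsilon} \ge \frac14 \qquad \text{for $\epsilon \in (0,\tfrac12)$.}
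\end{equation}
It holds because the convex function $4^{-\epsilon}$ agrees with $1-\epsilon$ at
$\epsilon = 0$ and at $\epsilon = \frac12$, and so lies below it in between.

\section{Projections}
\label{section:projections}

Throughout this section, $n \ge 2$, $\epsilon \in (0,\frac12)$ and $\X =
\{0,1\}^n$. The class of \emph{projections} is $C_n = \{c_1, \dots, c_n\}$, where
$c_i(x) = x[i]$. The family $\P_{n,\epsilon}$ consists of the distributions $P_1,
\dots, P_n$. Under $P_i$ the coordinates are independent, coordinate $i$ equals
$1$ with probability $\frac12$, and each of the others equals $1$ with
probability $\epsilon$.

We start with the easy side of the separation. The proposition below implies
Corollary~6 of \citet{Golovnev-Pal-Szorenyi-2019}, which obtains error
$4\epsilon$ from $12\ln(2/\delta)/\epsilon$ examples by way of the Benedek-Itai
bound.

\begin{proposition}[Learning under a known distribution]
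\label{proposition:known}
There is a distribution-dependent algorithm $B$ that, for every $P \in
\P_{n,\epsilon}$, $c \in C_n$ and $\delta \in (0,1)$, $\epsilon$-learns $c$ under
$P$ from $m \ge \log_2(1/\delta)$ examples with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
Given $P_i$, output $c_i$ if it agrees with all the labels, and the all-zero
function otherwise. If the target is $c_i$, the error is $0$. If the target is
$c_j$ with $j \neq i$, then $c_i$ agrees with each label independently with
probability $\frac12$. Thus with probability $1 - 2^{-m}$ the output is the
all-zero function, whose error is $\epsilon$.
\end{proof}

For the lower bound, we compare each $P_i$ with the distribution $Q$ under which
\emph{all} coordinates are independent and equal $1$ with probability $\epsilon$.
The two differ only in coordinate $i$, so
\begin{equation}
\label{equation:ratio}
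P_i(x) =
\begin{cases}
\dfrac{Q(x)}{2\epsilon} & \text{if $x[i] = 1$,} \\[2ex]
\dfrac{Q(x)}{2(1-\epsilon)} & \text{if $x[i] = 0$.}
\end{cases}
\end{equation}
For a classifier $h$, let
$$
G(h) = \left\{ i \in \{1,\dots,n\} ~:~ d_{P_i}(c_i,h) \le \tfrac18 \right\}
$$
be the set of instances on which $h$ is good. The next lemma says that the size
of this set is bounded independently of $n$.

\begin{lemma}[Few good instances]
\label{lemma:few}
Every classifier $h:\{0,1\}^n \to \{0,1\}$ satisfies $|G(h)| < 1/\epsilon$.
\end{lemma}

\begin{proof}
Suppose that $G(h)$ contains a set $S$ of $k = \lceil 1/\epsilon \rceil$ indices.
Let $U$ be the set of points that have exactly one $1$ among the coordinates in
$S$. We use \eqref{equation:ratio} to see how much a point $x \in U$ contributes
to the total error $\sum_{i \in S} d_{P_i}(c_i,h)$.
\begin{itemize}
\item If $h(x) = 0$, then $h$ is wrong at $x$ for the one index $i \in S$ with
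$x[i] = 1$. The contribution is $\frac{Q(x)}{2\epsilon}$.
\item If $h(x) = 1$, then $h$ is wrong at $x$ for the other $k - 1 \ge
\frac{1-\epsilon}{\epsilon}$ indices. The contribution is
$(k-1)\frac{Q(x)}{2(1-\epsilon)} \ge \frac{Q(x)}{2\epsilon}$.
\end{itemize}
Since $Q(U) = k\epsilon(1-\epsilon)^{k-1}$ and $k - 1 < 1/\epsilon$, inequality
\eqref{equation:one-quarter} gives
$$
\sum_{i \in S} d_{P_i}(c_i,h)
\ge \frac{Q(U)}{2\epsilon}
= \frac{k}{2}(1-\epsilon)^{k-1}
> \frac{k}{8} \; .
$$
This is a contradiction, as each of the $k$ terms on the left is at most
$\frac18$.
\end{proof}

We can now prove the lower bound. Its second part is the main theorem of
\citet{Golovnev-Pal-Szorenyi-2019}, with probability of failure $\frac{15}{16}$
in place of $\frac1{16}$.

\begin{theorem}[Learning under an unknown distribution]
\label{theorem:unknown}
Let $A$ be any distribution-independent algorithm. For every integer $M \ge 0$
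there is an index $i$ such that, for every $m \le M$, the probability that $A$
$\frac18$-learns $c_i$ under $P_i$ from $m$ examples is less than
$$
\frac{2}{n \, \epsilon^{M+1}} \; .
$$
In particular, if $\epsilon \in (0,\frac14)$ and $n \ge 600/\epsilon^3$, then
there are $P \in \P_{n,\epsilon}$ and $c \in C_n$ such that, for every
$$
m \le \frac{\ln n}{3\ln(1/\epsilon)} \; ,
$$
the probability that $A$ fails to $\frac1{16}$-learn $c$ under $P$ from $m$
examples is more than $\frac{15}{16}$.
\end{theorem}

The idea is to feed the algorithm noise. Its output then does not depend on the
instance, so by Lemma~\ref{lemma:few} it is good for a typical instance with
probability less than $1/(\epsilon n)$. Each real example can increase this
probability by a factor of at most $1/\epsilon$.

\begin{proof}[Proof of Theorem~\ref{theorem:unknown}]
Let $R(x,y) = Q(x)/2$ be the distribution of a point drawn from $Q$ and labeled
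by a fair coin. Let $D_i$ be the distribution of $(X, c_i(X))$ for $X \sim P_i$.
By \eqref{equation:ratio} and $\epsilon < \frac12$, every labeled example $(x,y)$
satisfies
$$
D_i(x,y) \le P_i(x) \le \frac{Q(x)}{2\epsilon} = \frac{R(x,y)}{\epsilon} \; .
$$
Hence $D_i^m(T) \le \epsilon^{-m} R^m(T)$ for every sequence $T$ of $m$ labeled
examples. Let $s_i(m) = \Pr_{T \sim D_i^m}[i \in G(A(T))]$ be the probability
that $A$ $\frac18$-learns $c_i$ under $P_i$ from $m$ examples. By
Lemma~\ref{lemma:few},
\begin{equation}
\label{equation:sum}
\sum_{i=1}^n s_i(m)
\le \epsilon^{-m} \sum_{i=1}^n \Pr_{T \sim R^m} \left[ i \in G(A(T)) \right]
= \epsilon^{-m} \Exp_{T \sim R^m} |G(A(T))|
< \epsilon^{-m-1} \; .
\end{equation}
As $\epsilon < \frac12$, the right-hand sides for $m = 0,1,\dots,M$ add up to
less than $2\epsilon^{-M-1}$. So some index $i$ satisfies $\sum_{m=0}^M s_i(m) <
2/(n\epsilon^{M+1})$, which proves the first part.

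For the second part, take $M = \left\lfloor \frac{\ln n}{3\ln(1/\epsilon)}
\right\rfloor$. Then $\epsilon^{-M} \le n^{1/3}$. The assumptions also give
$\epsilon^{-1} \le n^{1/3}$ and $n > 600 \cdot 4^3 > 32^3$. Therefore
$2/(n\epsilon^{M+1}) \le 2n^{-1/3} < \frac1{16}$. With probability more than
$\frac{15}{16}$, the error thus exceeds $\frac18$, and hence $\frac1{16}$.
\end{proof}

Putting the two bounds side by side gives the separation.

\begin{corollary}[Separation]
\label{corollary:separation}
Let $\epsilon \in (0,\frac18]$ and $\delta \in (0,\frac12]$, and let $B$ be the
algorithm of Proposition~\ref{proposition:known}. For every
distribution-independent algorithm $A$ there is $P \in \P_{n,\epsilon}$ such that
$$
m(A,C_n,P,\epsilon,\delta) \ge \left\lfloor \frac{\ln(n/4)}{\ln(1/\epsilon)} \right\rfloor
\qquad \text{and} \qquad
m(B,C_n,P,\epsilon,\delta) \le \left\lceil \log_2(1/\delta) \right\rceil \; .
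$$
\end{corollary}

\begin{proof}
The second inequality holds for every $P \in \P_{n,\epsilon}$ by
Proposition~\ref{proposition:known}. Let $L$ be the right-hand side of the first.
We may assume that $L \ge 1$. Theorem~\ref{theorem:unknown} with $M = L-1$ gives
an index $i$ such that, for every $m < L$, the algorithm $A$ $\epsilon$-learns
$c_i$ under $P_i$ with probability less than $2/(n\epsilon^L) \le \frac12 \le
1-\delta$.
\end{proof}

For fixed $\epsilon$ and $\delta$, the order $\log n$ cannot be improved. Under
any distribution, an algorithm that outputs a projection consistent with the
sample has error above $\epsilon$ with probability at most $n(1-\epsilon)^m$, by
the union bound. So $\lceil \ln(n/\delta)/\epsilon \rceil$ examples suffice.

\section{Conclusion and open problems}
\label{section:conclusions}

\citet{Golovnev-Pal-Szorenyi-2019} showed that knowing the unlabeled distribution
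can save a factor of $\Theta(\log n)$ in labeled examples for projections. We
have derived their lower bound from the single inequality \eqref{equation:sum}.
That inequality uses little about projections. Suppose that each of $N$
distributions of labeled examples is pointwise at most $\lambda$ times one common
distribution, and that no classifier is good for more than $K$ of them. Then the
average success probability of any algorithm that gets $m$ examples is at most
$K\lambda^m/N$.

\citet{Golovnev-Pal-Szorenyi-2019} asked for the gap of classes such as
disjunctions, parities and halfspaces in dimension $n$. A gap of $\Omega(n)$
would follow from a family of instances with $\lambda = O(1)$ and $N/K =
2^{\Omega(n)}$, provided that the class can be learned from $O(1)$ examples under
each of its distributions once that distribution is known. We do not know whether
any of these classes admits such a family.

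\end{document}
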